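\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{A Short Convergence Proof for Projected Gradient Descent
under Symmetric Hankel Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric Hankel Projected Gradient Descent (SHGD) recovers a spectrally
sparse signal by fitting a factorization $ZZ^T$ to its Hankel matrix.
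Li, Cui and Zhang introduced the method and proved that it converges
linearly from batches of $O(r^2\log n)$ samples. We give a short proof of
their theorem whose only ingredient beyond textbook facts is the matrix
Bernstein inequality. The main observation is that the distance to the
solution set, added to the distance to one fixed solution, never
increases. The proof needs no optimality condition for an alignment, no
Procrustes inequality and no tangent space. It also lowers the dependence
of the sample size on the condition number from $\kappa^4$ to $\kappa^2$,
and it shows that sample splitting is unnecessary, as Li, Cui and Zhang
conjectured.
\end{abstract}

\section{Introduction}

Spectral compressed sensing asks for a signal $x\in\C^n$ of the form
\[
x_a=\sum_{l=1}^r \alpha_l\,e^{(\mathrm{i}2\pi f_l-\tau_l)a},
\qquad a=0,\dots,n-1,
\]
when only $m$ of its entries are known. Signals of this kind describe
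radar returns, magnetic resonance data and wireless channels. The Hankel
matrix of $x$ has rank at most $r$, so the task can be treated as low-rank
matrix completion \cite{Chen2014}.

Cai, Wang and Wei \cite{Cai2018} solve it by projected gradient descent
(PGD) on two factors, with a penalty that keeps the factors balanced.
Li, Cui and Zhang \cite{Li2024} instead write the square Hankel matrix as
$ZZ^T$. Their algorithm, SHGD, updates one factor and has no balancing
penalty. Their main result \cite[Theorem~1]{Li2024} is that SHGD converges
linearly, at a rate that does not depend on the rank or the incoherence.
This paper gives a simpler proof of that result.

\subsection{Motivation and Contributions}

The matrix $ZZ^T$ determines $Z$ only up to a complex orthogonal matrix,
and for $r\ge2$ these matrices form an unbounded group. The proof in
\cite{Li2024} relaxes this ambiguity to all invertible matrices. It shows
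that an optimal alignment exists, uses its first-order condition, and
carries the extreme singular values of two aligned factors through an
induction. The initialization requires a separate Procrustes inequality.
The sampling error is cut into seven terms, which are bounded by a
tangent-space isometry and by a concentration inequality for fixed
matrices. We show that this machinery can be avoided. There are two
contributions.

\noindent\textbf{1) A shorter proof.}
An explicit formula produces a solution near any well-conditioned factor
with small residual, and it serves both the initialization and the
iteration. The sampling error in the gradient is bounded in one piece.
A single inequality for the gradient step is then used twice: at the
nearest solution it gives contraction, and at a fixed solution it shows
that the iterates cannot drift away.

\noindent\textbf{2) A stronger conclusion.}
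Batches of size $O(\mu^2\kappa^2r^2\log n)$ suffice, in place of
$O(\mu^2\kappa^4r^2\log n)$. The same batch may be used in every step,
which settles the question left open in \cite[Remark~4]{Li2024}.

\subsection{Related work}

We know of no proof of the convergence theorem for SHGD other than that of
\cite{Li2024}. Its use of invertible alignments follows Ma, Li and Chi
\cite{Ma2021}, who treated matrix sensing. The analysis of the
preconditioned Hankel method in \cite{HCai2024} also uses invertible
alignments, and it draws fresh samples in each iteration. The analyses of
PGD \cite{Cai2018} and of the Hankel--Toeplitz method of Wu, Yang, Cai and
Xu \cite{Wu2026} do reuse samples. However, their losses contain an extra
penalty that makes the symmetry group compact, and their step sizes shrink
with the rank. They therefore do not give the theorem considered here.

Several of our steps have precedents. The matrix $Q$ in the proof of
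Lemma~\ref{lem:error} is the complex orthogonal factor of a generalized
polar decomposition \cite{Higham2010}. The estimate \eqref{eq:spec} is
essentially \cite[Lemma~2]{Cai2019}, and we include its short proof.
The estimate \eqref{eq:unif} is a uniform version of
\cite[Lemma~8]{Li2024}, which is stated for fixed matrices, and the
elementary bound \eqref{eq:point} comes from the proof of that lemma.
Controlling all factors at once by the norm of one random matrix is a
familiar device in matrix completion \cite{Cai2018,ChenLi2019}; here the
matrix is built from weighted Kronecker squares of the Hankel basis.
The expansion \eqref{eq:corr} is standard for factored gradient descent
\cite{Chen2015}. Finally, charging the movement of the iterates to a
decreasing quantity is the idea behind the trapping arguments of
\cite{Attouch2013}, and it is related to quasi-Fej\'er monotonicity
\cite{Combettes2001}.

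\noindent\textbf{Notations.}
We write $X^T$, $X^H$ and $\bar X$ for the transpose, adjoint and conjugate
of a matrix, and $\sigma_i(X)$ for its $i$-th largest singular value.
The spectral norm is $\|X\|$, the Frobenius norm is $\|X\|_F$, and the
largest Euclidean norm of a row is $\|X\|_{2,\infty}$. Also,
$\langle X,Y\rangle=\tr(X^HY)$, the Kronecker product is $\otimes$, and
$[n]=\{0,\dots,n-1\}$. Rows and columns are numbered from $0$.

\section{Problem formulation}

We keep the model of \cite{Li2024}. Let $n=2n_s-1\ge3$. The target is the
complex symmetric matrix $M_\star=(x_{i+j})_{i,j\in[n_s]}$, which is
assumed to have rank $r$. Its condition number is
$\kappa=\sigma_1(M_\star)/\sigma_r(M_\star)$.

For $a\in[n]$, the skew-diagonal $\{i+j=a\}$ has $w_a=\min\{a+1,n-a\}$
entries. Let $H_a$ be the $n_s\times n_s$ matrix equal to $w_a^{-1/2}$ on
this skew-diagonal and to zero elsewhere. The matrices $H_a$ are real,
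symmetric and orthonormal. Put
\[
\cG z=\sum_a z_aH_a,\qquad
\cG^*X=(\langle H_a,X\rangle)_{a\in[n]},\qquad
y_a=\sqrt{w_a}\,x_a,
\]
so that $M_\star=\cG y$ and $\cG^*\cG=\cI$.

Samples are drawn with replacement. A \emph{batch} $\Omega_k$ is a list of
$\hat m$ independent uniform indices from $[n]$. The operator
$\cP_{\Omega_k}$ multiplies coordinate $a$ by the number of occurrences of
$a$ in the list. With $\hat p=\hat m/n$, the loss of a factor
$Z\in\C^{n_s\times r}$ on this batch is
\[
f^{(k)}(Z)=\frac1{4\hat p}\big\langle\cP_{\Omega_k}(\cG^*(ZZ^T)-y),\,
\cG^*(ZZ^T)-y\big\rangle+\frac14\big\|(\cI-\cG\cG^*)(ZZ^T)\big\|_F^2,
\]
and its gradient is
\[
\nabla f^{(k)}(Z)
=\hat p^{-1}\big(\cG\cP_{\Omega_k}(\cG^*(ZZ^T)-y)\big)\bar Z
+(\cI-\cG\cG^*)(ZZ^T)\bar Z .
\]
Since $y=\cG^*M_\star$ and $\cG\cG^*M_\star=M_\star$, this equals
\begin{equation}\label{eq:grad}
\nabla f^{(k)}(Z)=R\bar Z+\cE_k(R)\bar Z,\qquad
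R=ZZ^T-M_\star,\qquad
\cE_k=\cG(\hat p^{-1}\cP_{\Omega_k}-\cI)\cG^* .
\end{equation}

\section{Definitions and algorithms}

\subsection{Definitions}

Let $M_\star=U_\star\Sigma_\star U_\star^T$ be a compact Takagi
factorization \cite{Horn2012}: $U_\star$ has $r$ orthonormal columns and
$\Sigma_\star$ is the diagonal matrix of nonzero singular values. Set
$Z_\star=U_\star\Sigma_\star^{1/2}$.

\begin{definition}
The matrix $M_\star$ is $\mu_0$-incoherent if
$\|U_\star\|_{2,\infty}^2\le2\mu_0r/n$.
\end{definition}

Summing over the rows of $U_\star$ shows that $\mu_0\ge1/2$. Given
parameters $\mu$ and $\sigma$, let
\[
\cC=\big\{Z\in\C^{n_s\times r}:\ \|Z\|_{2,\infty}\le2\sqrt{\mu r\sigma/n}\big\}.
\]
This set is closed and convex, so the Euclidean projection $\cP_\cC$ does
not increase the distance to any point of $\cC$.

The \emph{solution set} is $\cS=\{Z_\star Q: Q\in\C^{r\times r},\ Q^TQ=I\}$.
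Every $Y\in\cS$ satisfies $YY^T=M_\star$. The two distances of
\cite{Li2024} are
\begin{align*}
\dist_Q(Z,Z_\star)&=\min_{Y\in\cS}\|Z-Y\|_F,\\
\dist_P(Z,Z_\star)&=\inf_{P\text{ invertible}}
\big(\|Z-Z_\star P\|_F^2+\|Z-Z_\star P^{-T}\|_F^2\big)^{1/2}.
\end{align*}
The set $\cS$ is the image of a closed set under an injective linear map.
It is therefore closed, and the minimum is attained. Since $Q^{-T}=Q$
whenever $Q^TQ=I$, we have $\dist_P\le\sqrt2\,\dist_Q$. From now on we
work only with $\dist_Q$.

\subsection{Algorithms}

Algorithm~\ref{alg} restates SHGD. The operator $\mathcal T_r$ keeps the
$r$ leading terms of a Takagi factorization, so it returns a best
approximation of rank at most $r$ in the spectral norm.

\begin{algorithm}[ht]
\caption{SHGD \cite{Li2024}, with parameters $\mu,\varepsilon_0,\eta$}
\label{alg}
\begin{algorithmic}
\State $M^0=\mathcal T_r(\hat p^{-1}\cG\cP_{\Omega_0}y)=U^0\Sigma^0(U^0)^T$
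and $\sigma=\sigma_1(M^0)/(1-\varepsilon_0)$
\State $\tilde Z^0=U^0(\Sigma^0)^{1/2}$ and $Z^0=\cP_\cC(\tilde Z^0)$
\For{$k=0,1,\dots,K$}
\State $Z^{k+1}=\cP_\cC\big(Z^k-\eta\nabla f^{(k)}(Z^k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

There are two ways to form the batches from $m$ observations. The
\emph{split} version, which is analyzed in \cite{Li2024}, divides them into
$b=K+1$ batches of size $\hat m=m/b$. The \emph{unsplit} version, which is
used in the experiments there, takes every $\Omega_k$ to be the whole
sample. In that case $b=1$ and $\hat m=m$, and $K$ may be infinite.
Our proof covers both versions.

\section{Theoretical results and Analysis}

We begin with the obstacles and with the lemma that replaces optimal
alignment. We then state the theorem, describe the remaining lemmas and
combine them.

\subsection{Theoretical challenges}

The unboundedness of $\cS$ causes two difficulties. First, the iterates
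might approach $\cS$ while sliding along it, toward solutions that are ill
conditioned or lie outside $\cC$. Lemma~\ref{lem:step} below excludes this.
Second, the Procrustes formula for the nearest solution is not available.
For an upper bound on the distance, however, any nearby solution will do,
and one can be written down explicitly.

\begin{lemma}[Error bound]\label{lem:error}
For every $Z\in\C^{n_s\times r}$, the residual $R=ZZ^T-M_\star$ satisfies
\[
\big(\sigma_r(Z)^2-\|R\|\big)\,\dist_Q(Z,Z_\star)^2\le\|R\|_F^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm}
There is a universal constant $c$ with the following property. Let
$M_\star$ be $\mu_0$-incoherent. Run either version of Algorithm~\ref{alg}
with $\mu\ge\mu_0$, $0\le\varepsilon_0\le\frac12$ and
$\eta=\eta'/\sigma_1(M_\star)$, where $0<\eta'\le\frac14$. If
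\[
\hat m\ge c\,\mu^2\kappa^2r^2\log(bn),
\]
then, with probability at least $1-n^{-2}$, all the iterates satisfy
\[
\dist_P(Z^k,Z_\star)\le\sqrt2\,\dist_Q(Z^k,Z_\star)
\le\frac1{25}\Big(1-\frac{\eta'}{8\kappa}\Big)^k\sigma_r(M_\star)^{1/2}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~1]{Li2024}. That theorem takes
$\eta'\le1/54$, a small constant $\varepsilon_0$, and a sample size of order
$\varepsilon_0^{-2}\mu^2\kappa^4r^2\log n$. It concludes that
\[
\dist_P(Z^k,Z_\star)\le
c_1\Big(1-\frac{11\eta'}{100\kappa}\Big)^k\sigma_r(M_\star)^{1/2}
\]
with probability $1-O(n^{-2})$. In its setting $b\le m\le n$, so
$\log(bn)\le2\log n$. Since $\kappa^2\le\varepsilon_0^{-2}\kappa^4$ and
$11/100<1/8$, the conclusion follows with $c_1=1/25$.
\end{remark}

\begin{remark}
The sample size in \cite[Theorem~1]{Li2024} is written as a condition on
$m$, with the number of batches absorbed in the implied constant.
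Lemmas~2 and~3 of that paper impose their conditions on $\hat m$, and its
Remark~4 accounts for the extra factor. A condition on the batch size
cannot be avoided. If $\hat m=1$ and $x_a=1+(-1)^a$, then with probability
at least $1/3$ the first sample is zero and every iterate vanishes, however
large $m$ is. For the unsplit version, Theorem~\ref{thm} gives convergence
to any accuracy from $O(\mu^2\kappa^2r^2\log n)$ observations in total.
\end{remark}

\subsection{Analytical framework}\label{sec:frame}

Randomness enters only through the next lemma. Its second estimate holds
for all factors simultaneously, so an iterate may depend on the batch that
is used to update it.

\begin{lemma}[Sampling error]\label{lem:sample}
Let $M_\star$ be $\mu_0$-incoherent, $\mu\ge\mu_0$ and
$0<\delta\le\min\{1,(\mu r)^{-1/2}\}$. For each $k$, with probability at
least $1-6n^2e^{-\hat m\delta^2}$,
\begin{align}
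\|\cE_k(M_\star)\|&\le6\delta\sqrt{\mu r}\,\sigma_1(M_\star),\label{eq:spec}\\
\|\cE_k(AB^T)D\|_F&\le61\,\delta n\,\|A\|_F\|B\|_{2,\infty}\|D\|_{2,\infty}
\quad\text{for all }A,B,D\in\C^{n_s\times r}.\label{eq:unif}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

Multiplying $x$ by $t>0$ multiplies $M_\star$, $\sigma$ and $1/\eta$ by $t$,
and it multiplies $\cS$, $\cC$ and the iterates by $\sqrt t$. We may
therefore normalize, and we fix
\begin{equation}\label{eq:norm}
\sigma_r(M_\star)=1,\qquad\sigma_1(M_\star)=\kappa,\qquad
\eta=\frac{\eta'}{\kappa},\qquad\delta=\frac1{25000\,\mu\kappa r}.
\end{equation}
This $\delta$ is admissible in Lemma~\ref{lem:sample} because $\mu\ge1/2$.
We have not tried to optimize constants.

The next two lemmas are deterministic. Both assume the parameters of
Theorem~\ref{thm}, the choices \eqref{eq:norm}, and that \eqref{eq:spec} and
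\eqref{eq:unif} hold for every batch.

\begin{lemma}[Initialization]\label{lem:init}
We have $\sigma\le2.04\kappa$, and there is $Y^0\in\cS$ with
$\|Z^0-Y^0\|_F\le1/40$ such that the ball
$\cB=\{X:\|X-Y^0\|_F\le1/20\}$ satisfies $\cS\cap\cB\subset\cC$ and
\begin{equation}\label{eq:ball}
\sigma_r(X)\ge0.9,\qquad\|X\|\le1.1\sqrt\kappa\qquad\text{for all }X\in\cB.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

We keep $Y^0$ fixed and follow the two distances
\[
d_k=\dist_Q(Z^k,Z_\star),\qquad e_k=\|Z^k-Y^0\|_F .
\]
Both $Z^k$ and its nearest solution lie within $d_k+e_k$ of $Y^0$. Hence
this one sum certifies that both of them are in $\cB$.

\begin{lemma}[Contraction without drift]\label{lem:step}
If $d_k+e_k\le1/20$, then
\[
d_{k+1}\le(1-\eta/8)\,d_k\qquad\text{and}\qquad d_{k+1}+e_{k+1}\le d_k+e_k .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
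\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
Assume \eqref{eq:norm} and take $c=6\cdot25000^2$, so that
$\hat m\delta^2\ge6\log(bn)$. By Lemma~\ref{lem:sample} and a union bound,
\eqref{eq:spec} and \eqref{eq:unif} hold for all $b$ batches, except with
probability at most $6bn^2(bn)^{-6}\le n^{-2}$.

On this event, Lemma~\ref{lem:init} gives $d_0\le e_0\le1/40$. By
Lemma~\ref{lem:step} and induction, every $k$ satisfies
\[
d_k+e_k\le\frac1{20}\qquad\text{and}\qquad
d_k\le\frac1{40}\Big(1-\frac{\eta'}{8\kappa}\Big)^k .
\]
The theorem follows because $\sqrt2/40\le1/25$.
\end{proof}

\section{Conclusions}

The linear convergence of SHGD follows from an explicit error bound, a
uniform estimate of the sampling error, and the monotonicity of $d_k+e_k$.
Without sample splitting, the method has the same order of sample
complexity as was proved for PGD in \cite{Cai2018}, and it reduces the
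distance bound by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$
iterations when $\eta'$ is a constant. Our argument does not improve the
quadratic dependence on $r$.

\appendices

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

There is nothing to prove unless $\|R\|<\sigma_r(Z)^2$. So let
$\theta=\|R\|/\sigma_r(Z)^2<1$ and $L=(Z^HZ)^{-1}Z^H$. Then $LZ=I$,
$\|L\|=1/\sigma_r(Z)$, and $\Pi=ZL$ is the orthogonal projector onto the
range of $Z$. The matrix $F=LRL^T$ is symmetric, with $\|F\|\le\theta$ and
$LM_\star L^T=I-F$.

The binomial series $1-\sqrt{1-t}=\sum_{j\ge1}\gamma_jt^j$ has positive
coefficients that sum to $1$. Define $S=I-\sum_{j\ge1}\gamma_jF^j$. Then
$S^T=S$ and $S^2=I-F$. Moreover $\|I-S\|\le1-\sqrt{1-\theta}$, so $S$ is
invertible and $\|S^{-1}\|\le(1-\theta)^{-1/2}$.

The matrix $Q=Z_\star^TL^TS^{-1}$ satisfies
$Q^TQ=S^{-1}LM_\star L^TS^{-1}=I$. Hence
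\[
Y=Z_\star Q=M_\star L^TS^{-1}\in\cS .
\]
Using $\Pi Y=ZS$, $ZF=\Pi RL^T$ and $(I-\Pi)M_\star=-(I-\Pi)R$, we find
\[
\Pi(Z-Y)=\Pi RL^T\sum_{j\ge1}\gamma_jF^{j-1},\qquad
(I-\Pi)(Z-Y)=(I-\Pi)RL^TS^{-1}.
\]
The series has spectral norm at most $1$. By Pythagoras,
\[
\|Z-Y\|_F^2\le\frac{\|RL^T\|_F^2}{1-\theta}
\le\frac{\|R\|_F^2}{\sigma_r(Z)^2-\|R\|},
\]
which proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp2012}.
Let $W_j$ be finitely many independent $q\times q$ random matrices with mean
zero and $\|W_j\|\le\ell$. If $\sum_j\mathbb EW_jW_j^H$ and
$\sum_j\mathbb EW_j^HW_j$ have norm at most $V$, then for $t\ge0$,
\[
\mathbb P\Big(\Big\|\sum_jW_j\Big\|\ge t\Big)
\le2q\exp\Big(-\frac{t^2/2}{V+\ell t/3}\Big).
\]

Write the batch as $a_1,\dots,a_{\hat m}$ and put
$\xi_a=\#\{j:a_j=a\}/\hat m-1/n$, so that
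\[
\cE_k(X)=n\sum_a\xi_a\langle H_a,X\rangle H_a .
\]
Let $X_a$, $a\in[n]$, be fixed square matrices of order at most $n^2$, and
let $v>0$. We claim that, except with probability at most
$2n^2e^{-\hat m\delta^2}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_a\xi_aX_a\Big\|\le3\delta v,
\qquad\text{provided that}\quad
\frac1n\sum_a\|X_a\|^2\le v^2\quad\text{and}\quad
\max_a\|X_a\|\le\frac v\delta .
\end{equation}
Indeed, take $W_j=X_{a_j}-\mathbb EX_{a_j}$ and $\ell=2v/\delta$. Centering
decreases both second moments in the semidefinite order, so we may take
$V=\hat mv^2$. For $t=3\hat m\delta v$ the exponent is
$-\frac32\hat m\delta^2$. We now apply \eqref{eq:bern} three times, which
accounts for the probability in the lemma.

\textbf{Step 1: proof of \eqref{eq:spec}.}
Take $X_a=ny_aH_a$. Then $\cE_k(M_\star)=\sum_a\xi_aX_a$ and
$\|X_a\|=n|x_a|$. By incoherence, each entry of $M_\star$ has modulus at most
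$2\mu r\sigma_1(M_\star)/n$, and each row has squared norm at most
$2\mu r\sigma_1(M_\star)^2/n$. Every $x_a$ occurs in the first or the last
row. Therefore
\[
\frac1n\sum_a\|X_a\|^2\le4\mu r\,\sigma_1(M_\star)^2,\qquad
\max_a\|X_a\|\le2\mu r\,\sigma_1(M_\star).
\]
Since $\delta\le(\mu r)^{-1/2}$, \eqref{eq:bern} applies with
$v=2\sqrt{\mu r}\,\sigma_1(M_\star)$ and gives \eqref{eq:spec}.

\textbf{Step 2: the short skew-diagonals in \eqref{eq:unif}.}
By homogeneity and duality, it suffices to show that
\[
\Big|\sum_a\xi_ag_a\Big|\le61\delta,\qquad\text{where }
g_a=\tr(A^TH_aB)\,\tr(C^TH_aD),
\]
whenever $\|A\|_F$, $\|C\|_F$, $\|B\|_{2,\infty}$ and $\|D\|_{2,\infty}$ are
at most $1$. The matrix $H_aB$ has at most $w_a$ nonzero rows, each of norm
at most $w_a^{-1/2}$, and so does $H_aD$. Hence
\begin{equation}\label{eq:point}
|g_a|\le\|H_aB\|_F\|H_aD\|_F\le1 .
\end{equation}
Let $J=\{a:w_a<\delta n\}$, so that $|J|\le2\delta n$. Applying
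\eqref{eq:bern} to the scalars $X_a=\mathbf 1_J(a)$ with $v=1$ gives
$\sum_{a\in J}\xi_a\le3\delta$. Since $\xi_a\ge-1/n$, we have
$|\xi_a|\le\xi_a+2/n$, and so
\[
\Big|\sum_{a\in J}\xi_ag_a\Big|\le\sum_{a\in J}|\xi_a|
\le3\delta+4\delta=7\delta .
\]

\textbf{Step 3: the long skew-diagonals in \eqref{eq:unif}.}
For $j\in[n_s]$ put $\lambda_j=\min\{j+1,n_s-j\}$, and let
$\Lambda=\diag(\lambda_j^{1/3})$. Each of the sequences $(\lambda_j)$ and
$(w_a)$ takes values in $\{1,\dots,n\}$ and repeats no value more than
twice. Thus
\[
\sum_j\lambda_j^{-2/3}\le6n^{1/3},\qquad\sum_aw_a^{-2/3}\le6n^{1/3}.
\]
If column $j$ meets skew-diagonal $a$, then $j\le a\le j+n_s-1$, which gives
$\lambda_j\le w_a$. Since $H_a\Lambda$ has at most one nonzero entry in each
row and column, $\|H_a\Lambda\|\le w_a^{-1/6}$.

Take $X_a=(H_a\Lambda)\otimes(H_a\Lambda)$ for $a\notin J$, and $X_a=0$ for
$a\in J$. These matrices do not depend on $A,B,C,D$, and
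$\|X_a\|\le w_a^{-1/3}$. Hence $\frac1n\sum_a\|X_a\|^2\le6n^{-2/3}$ and
$\max_a\|X_a\|\le(\delta n)^{-1/3}$. Since $\delta\le1$, \eqref{eq:bern}
applies with $v=3n^{-1/3}$ and gives
$\|\sum_a\xi_aX_a\|\le9\delta n^{-1/3}$.

The trace is multiplicative on Kronecker products, so
\[
\sum_{a\notin J}\xi_ag_a
=\tr\Big[(A\otimes C)^T\Big(\sum_a\xi_aX_a\Big)
\big((\Lambda^{-1}B)\otimes(\Lambda^{-1}D)\big)\Big].
\]
The first factor has Frobenius norm at most $1$. The last has Frobenius norm
$\|\Lambda^{-1}B\|_F\|\Lambda^{-1}D\|_F\le\sum_j\lambda_j^{-2/3}\le6n^{1/3}$.
The sum therefore has modulus at most $54\delta$. Together with Step~2, this
proves \eqref{eq:unif}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

The matrix $M^0$ is a best approximation of rank at most $r$ to
$M_\star+\cE_0(M_\star)$, so $\|M^0-M_\star\|\le2\|\cE_0(M_\star)\|$. The
difference has rank at most $2r$. By \eqref{eq:spec}, \eqref{eq:norm} and
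$\mu\ge1/2$,
\[
\|M^0-M_\star\|_F\le12\sqrt{2\mu}\,\delta\kappa r
\le24\,\delta\mu\kappa r\le0.02 .
\]
Weyl's inequality gives $\sigma_r(M^0)\ge0.98$ and
$0.98\kappa\le\sigma_1(M^0)\le1.02\kappa$. In particular,
$0.98\kappa\le\sigma\le2.04\kappa$.

Since $\sigma_i(\tilde Z^0)^2=\sigma_i(M^0)$ for $i\le r$,
Lemma~\ref{lem:error} provides $Y^0\in\cS$ with
$\|\tilde Z^0-Y^0\|_F\le0.02/\sqrt{0.96}\le1/40$. Every $X\in\cB$ is then
within $3/40$ of $\tilde Z^0$. Hence
\[
\sigma_r(X)\ge\sqrt{0.98}-\tfrac3{40}\ge0.9,\qquad
\|X\|\le\sqrt{1.02\kappa}+\tfrac3{40}\le1.1\sqrt\kappa ,
\]
which is \eqref{eq:ball}. If $Y\in\cS\cap\cB$, then $Y=U_\star U_\star^HY$,
and so
\[
\|Y\|_{2,\infty}^2\le\frac{2\mu r}{n}\,\|Y\|^2
\le\frac{2.42\,\mu r\kappa}{n}\le\frac{4\mu r\sigma}{n}.
\]
Thus $\cS\cap\cB\subset\cC$. In particular $Y^0\in\cC$, and therefore
$\|Z^0-Y^0\|_F\le\|\tilde Z^0-Y^0\|_F\le1/40$. \hfill$\square$

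\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Write $Z=Z^k$, $R=ZZ^T-M_\star$, $s=\|R\|_F$ and $G=\nabla f^{(k)}(Z)$. Let
$Y'\in\cS$ be nearest to $Z$. The hypothesis puts $Z$ and $Y'$ in $\cB$.
We have $Z\in\cC$ by construction, and $Y',Y^0\in\cC$ by
Lemma~\ref{lem:init}. If $d_k=0$, then $G=0$ and $Z^{k+1}=Z$, so the claim
holds. Assume from now on that $0<d_k\le e_k$.

\textbf{Step 1: bounding the gradient.}
We first note that
\begin{equation}\label{eq:res}
s\ge0.8\,d_k .
\end{equation}
Otherwise $\|R\|\le s<0.04$, and then Lemma~\ref{lem:error} and
\eqref{eq:ball} give $s^2\ge0.77\,d_k^2$, a contradiction.

The matrix $R$ is the symmetric part of $(Z-Y')(Z+Y')^T$. The operator
$\cE_k$ annihilates skew-symmetric matrices, because each $H_a$ is
symmetric. So \eqref{eq:unif}, with $A=Z-Y'$, $B=Z+Y'$ and $D=\bar Z$, yields
\begin{equation}\label{eq:noise}
\|\cE_k(R)\bar Z\|_F\le61\,\delta n\,d_k\cdot\frac{8\mu r\sigma}{n}
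\le\frac{d_k}{25}\le\frac s{20}.
\end{equation}
Here we used $\sigma\le2.04\kappa$, \eqref{eq:norm} and \eqref{eq:res}. By
\eqref{eq:grad} and \eqref{eq:ball}, $\|G\|_F\le1.15\sqrt\kappa\,s$. Since
$\eta\kappa\le1/4$, it follows that $\eta^2\|G\|_F^2\le\eta s^2/3$.

\textbf{Step 2: one inequality for both solutions.}
Let $Y\in\{Y',Y^0\}$, $\Delta=Z-Y$ and $t=\|\Delta\|_F\in(0,1/20]$. From
$YY^T=M_\star$ we get $\Delta Z^T+Z\Delta^T=R+\Delta\Delta^T$. As $R$ is
symmetric,
\begin{equation}\label{eq:corr}
2\Real\langle R\bar Z,\Delta\rangle
=\Real\langle R,\Delta Z^T+Z\Delta^T\rangle\ge s^2-st^2 .
\end{equation}
With \eqref{eq:grad} and \eqref{eq:noise}, this gives
$2\Real\langle G,\Delta\rangle\ge s^2-st^2-\frac1{10}st\ge s^2-\frac3{20}st$.
Since $Y\in\cC$,
\[
\|Z^{k+1}-Y\|_F^2\le\|\Delta-\eta G\|_F^2
\le t^2+\tfrac3{20}\eta st-\tfrac23\eta s^2 .
\]
The inequality $\sqrt{t^2+u}\le t+u/(2t)$, valid for $u\ge-t^2$, now gives
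\begin{equation}\label{eq:key}
\|Z^{k+1}-Y\|_F\le t+\eta s\Big(\frac3{40}-\frac s{3t}\Big).
\end{equation}

\textbf{Step 3: applying \eqref{eq:key} twice.}
For $Y=Y'$ we have $t=d_k$, and by \eqref{eq:res} the parenthesis is at most
$\frac3{40}-\frac4{15}<-\frac16$. For $Y=Y^0$ we have $t=e_k$, and the
parenthesis is at most $\frac3{40}<\frac16$. Therefore
\[
d_{k+1}\le d_k-\frac{\eta s}6,\qquad e_{k+1}\le e_k+\frac{\eta s}6 .
\]
Adding these gives $d_{k+1}+e_{k+1}\le d_k+e_k$. The first of them, together
with \eqref{eq:res}, gives $d_{k+1}\le(1-\eta/8)d_k$. \hfill$\square$

\end{document}
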